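\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\inr}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\tnorm}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\Med}{Med}
\DeclareMathOperator{\VC}{VC}

\newtheorem{defi}{Definition}
\newtheorem{setting}{Setting}
\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}

\title{A short proof for robust subgaussian estimation\\ with VC-dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

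\begin{abstract}
A theorem of Depersin bounds the error, in any norm, of a median-of-means (MOM) estimator computed from heavy-tailed and adversarially corrupted data. The complexity of the norm enters through the VC-dimension of the extreme points of its dual ball. We give a self-contained proof of this theorem, for the same estimator and the same error bound, with explicit constants and a smaller failure probability. The only tail bound in the proof is Chebyshev's inequality, applied to one block in one direction. The main step is to ask a second, independent sample to miss a bad half-space entirely. This is exponentially unlikely, but the margin left by the median pays for it, and what remains is a count of coin tosses.
\end{abstract}

\section{Introduction}

Since the work of Huber \cite{Huber}, robust statistics has looked for estimators that remain accurate when the sample departs from an ideal model. Two such departures are considered here.

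\begin{itemize}[label=-,itemsep=0pt]
\item \textbf{Outliers}: an adversary inspects an i.i.d.\ sample and replaces some of its points by arbitrary vectors.
\item \textbf{Heavy tails}: the clean distribution has a covariance matrix, and possibly no higher moment. The deviations of the empirical mean at confidence $1-\delta$ can then be polynomial in $1/\delta$ \cite{Catoni}.
\end{itemize}

The aim is an error bound of the Gaussian form, where a complexity term is added to $\log(1/\delta)$ and not multiplied by it. For heavy-tailed data, Lugosi and Mendelson obtained such bounds in the Euclidean norm \cite{LM1} and then in any norm \cite{LM2}, using Rademacher complexities. Depersin \cite[Theorem 2]{Dep} showed that a VC-dimension can serve as the complexity term, in the presence of outliers as well. This captures the geometry of the sup norm, or of sparse vectors, under two moments only.

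The proof in \cite{Dep} imports three results. The first is the bounded differences inequality. The second is the sharp bound on the expected supremum of an empirical process over a VC class \cite[Theorem 8.3.23]{Ver}, which rests on symmetrization, chaining, covering number estimates and Sauer's lemma. The third is a bound on the VC-dimension of product classes \cite{VW}.

This note proves the theorem without any of the three. Apart from Chebyshev's inequality and the usual deterministic argument on medians, it uses the following facts, each proved in a few lines.

\begin{itemize}[label=-,itemsep=0pt]
\item Sauer's lemma, in a form that needs no estimate of binomial coefficients.
\item Allowing thresholds turns a family of homogeneous half-spaces of VC-dimension $\nu$ into a family of VC-dimension at most $2\nu+1$.
\item If all the sets of a class have probability at most $p$, then the chance that one of them contains $t$ out of $K$ i.i.d.\ points is at most $2^{-t}(1-p)^{-K}$ times the maximal number of traces of the class on $2K$ points.
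\end{itemize}

The last fact replaces all the empirical process theory. It comes from the double sampling proof of the $\varepsilon$-net theorem \cite{HW,BEHW} by exchanging the roles of the two samples, after which neither sample has to concentrate. Section~\ref{sec:conclusion} compares this with the other known routes, including those that avoid chaining. The proof of the theorem is contained in Sections~\ref{sec:facts} and~\ref{sec:method}.

\section{Set-up: VC-dimension, MOM principle and mean estimation}

We work in the model of \cite{Dep}, and write $[n]=\{1,\dots,n\}$.

\begin{setting}\label{setting}
The vectors $Y_1,\dots,Y_N\in\R^d$ are i.i.d., with unknown mean $\mu$ and covariance matrix $\Sigma$. The statistician sees $X_1,\dots,X_N$, where $X_i=Y_i$ outside a set $\cO\subset[N]$. The set $\cO$ and the vectors $(X_i)_{i\in\cO}$ may depend on the clean sample in any way.
\end{setting}

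Hypotheses on $|\cO|$ are understood to hold for every outcome.

\subsection{VC-dimension}

\begin{defi}
A family $\cT$ of sets shatters a finite set $S$ if every subset of $S$ has the form $S\cap T$ with $T\in\cT$. Its VC-dimension $\VC(\cT)$ is the supremum of the sizes of the shattered sets. A Boolean function $f$ is identified with the set $\{f=1\}$. For $V\subset\R^d$ we put, as in \cite{Dep},
\[
\VC(V)=\VC\big(\{x\mapsto\mathbf 1_{\inr{x,v}\ge0}:v\in V\}\big).
\]
\end{defi}

We need two combinatorial facts. The first is a version of the lemma of Sauer, Shelah, and Vapnik and Chervonenkis \cite{Sauer,Shelah,VC}.

\begin{lemma}\label{lem:sauer}
Let $\nu\ge0$ be an integer, and let $\cT$ be a family of subsets of $[n]$ that shatters no set of more than $\nu$ elements. Then $|\cT|\le\lambda^{-\nu}(1+\lambda)^n$ for every $\lambda\in(0,1]$.
\end{lemma}

The second passes from homogeneous to affine half-spaces.

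\begin{lemma}\label{lem:pair}
For any nonempty $V\subset\R^d$, the class $\{x\mapsto\mathbf 1_{\inr{x,v}>r}:v\in V,\ r\in\R\}$ has VC-dimension at most $2\VC(V)+1$.
\end{lemma}

\subsection{Median-of-means}

The MOM method goes back to \cite{NY,JVV,AMS}. Given $1\le K\le N$, take disjoint blocks $B_1,\dots,B_K\subset[N]$ of size $m=\lfloor N/K\rfloor$. We do not assume that $K$ divides $N$, and only use $m\ge N/(2K)$. If the blocks are drawn at random, independently of the clean sample, we condition on them. Let
\[
\bar X_k=\frac1m\sum_{i\in B_k}X_i,\qquad \bar Y_k=\frac1m\sum_{i\in B_k}Y_i .
\]
A median of $K$ real numbers is a number $M$ such that at least $K/2$ of them are $\ge M$ and at least $K/2$ are $\le M$. The symbol $\Med$ may denote the smallest median, the largest one, or their average.

Here is the main lemma.

\begin{lemma}\label{lem:main}
Let $Z_1,\dots,Z_K$ be i.i.d., and let $\cF$ be a countable class of measurable Boolean functions, of finite VC-dimension $\nu$, with $\PP(f(Z_1)=1)\le p<1$ for all $f\in\cF$. Then, for every $t>0$,
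\[
\PP\Big(\exists f\in\cF:\ \sum_{k=1}^Kf(Z_k)\ge t\Big)\le 2^{6\nu-t}\left(\frac{(65/64)^2}{1-p}\right)^K .
\]
The right-hand side is at most $2^{K/4+6\nu-t}$ for $p=1/8$, and at most $2^{K/7+6\nu-t}$ for $p=1/16$.
\end{lemma}

Countability only ensures measurability, and it puts no restriction on the theorems below. Lemma~\ref{lem:main} also gives the general principle \cite[Lemma 2]{Dep} with explicit constants. We record this, although we will not need it.

\begin{coro}\label{cor:blocks}
Let $\cF$ be a countable class of measurable Boolean functions on $(\R^d)^m$, each of which vanishes at $(Y_i)_{i\in B_1}$ with probability at least $15/16$. Suppose that $K\ge100(\VC(\cF)\vee|\cO|)$. Outside an event of probability at most $\exp(-K/40)$, every $f\in\cF$ vanishes at $(X_i)_{i\in B_k}$ for more than $3K/4$ indices $k$.
\end{coro}

\subsection{Mean estimation}

Fix a norm $\norm{\cdot}$ on $\R^d$. Write $\cB^*$ for the unit ball of the dual norm, $\cB_0^*$ for the set of extreme points of $\cB^*$, and $\tnorm{A}=\sup_{v\in\cB^*}\norm{Av}_2$. The estimator of \cite{Dep} is any
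\[
\hat\mu_K\in\argmin_{a\in\R^d}\ \sup_{v\in\cB_0^*}\ \Med_k\inr{\bar X_k-a,v}.
\]
The objective is $1$-Lipschitz and stays within $\max_k\norm{\bar X_k}$ of $\norm a$, so a minimizer exists.

\begin{theo}\label{theo:main}
In Setting~\ref{setting}, suppose that $K\ge100(\VC(\cB_0^*)\vee|\cO|)$. Then, with probability at least $1-\exp(-K/25)$,
\[
\norm{\hat\mu_K-\mu}\le8\,\tnorm{\Sigma^{1/2}}\sqrt{\frac KN}.
\]
\end{theo}

This is \cite[Theorem 2]{Dep}, with $100$ in place of an unspecified constant and $\exp(-K/25)$ in place of $\exp(-K/128)$.

For instance, let $|\cO|\le\varepsilon N$ and $\delta\in(0,1)$, and take $K=\lceil\max\{100\VC(\cB_0^*),\,100\varepsilon N,\,25\log(1/\delta)\}\rceil$. Provided that $K\le N$, we get with probability at least $1-\delta$
\[
\norm{\hat\mu_K-\mu}\lesssim\tnorm{\Sigma^{1/2}}\left(\sqrt{\frac{\VC(\cB_0^*)}N}+\sqrt{\frac{\log(1/\delta)}N}+\sqrt\varepsilon\right).
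\]

\section{Sparse setting}

The same proof covers sparse means. Fix nonzero vectors $w_1,\dots,w_D\in\R^d$, and let $\cU_s$ be the set of linear combinations of at most $s$ of them. With $\cB_2$ the Euclidean unit ball, the estimator of \cite{Dep} is now
\[
\hat\mu_K\in\argmin_{a\in\cU_s}\ \sup_{v\in\cU_{2s}\cap\cB_2}\ \Med_k\inr{\bar X_k-a,v}.
\]

\begin{theo}\label{theo:sparse}
In Setting~\ref{setting}, suppose that $\mu\in\cU_s$, where $1\le s\le D$, and that $K\ge100\,(3s\log_2(4eD/s)\vee|\cO|)$. Let $\lambda_1(\Sigma)$ be the top eigenvalue of $\Sigma$. Then, with probability at least $1-\exp(-K/25)$,
\[
\norm{\hat\mu_K-\mu}_2\le8\sqrt{\frac{\lambda_1(\Sigma)K}N}.
\]
\end{theo}

This is \cite[Theorem 3]{Dep}. The complexity is written there as $s\log(D/s)$, which has the same order for $s\le D/2$.

\section{Conclusion: related work and discussion}\label{sec:conclusion}

The estimators and the error bounds above are due to Depersin \cite{Dep}. Our contribution is the proof, together with its explicit constants. Later VC analyses of MOM estimators \cite{DL1,DL2} again invoke the sharp uniform deviation inequality, and \cite{WCWZ} states a variant of Theorem~\ref{theo:main} with the constants of \cite{Dep}. For the Euclidean and sparse problems one can also build an estimator on a finite net of directions \cite{PBR}, but this changes both the estimator and the measure of complexity.

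\medskip
\emph{Other proofs without chaining.} Only a constant accuracy is needed on the proportion of bad blocks. The shortest route that we can assemble from the literature therefore goes through the original inequality of Vapnik and Chervonenkis \cite{VC}. Besides a second sample and Sauer's lemma, its proof needs two deviation estimates. One shows that the frequency in the second sample is close to the true probability. The other is an exponential tail bound for the difference of the two frequencies after shuffling. The folklore proof for finite set systems presented by Csik\'os and Mustafa \cite{CM} has no second sample, and uses instead Chernoff's bound and an induction over levels of accuracy.

Lemma~\ref{lem:main} needs neither of the two deviation estimates. In their place stand two products of probabilities of independent events, $(1-p)^K$ and $2^{-t}$. The price is that the lemma is not a uniform law of large numbers, since it says nothing unless $t/K>\log_2(1/(1-p))$. A median leaves enough room: for $p=1/8$ and $t=K/2$, the loss $(8/7)^K$ is much smaller than the gain $(\sqrt2)^K$.

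\medskip
\emph{Origin of the ingredients.} Double sampling is from \cite{VC}. The bound $2^{-t}$ on the chance that $t$ marked points all fall in one half is the core of the $\varepsilon$-net theorem \cite{HW}, and we use it with the pairwise swaps of \cite{BEHW}. In those works the real sample misses the set, and a binomial estimate shows that the second sample hits it often. Here it is the second sample that misses. The induction in Lemma~\ref{lem:sauer} is the standard one. The passage from medians to the norm follows \cite{LM2,Dep}, and the count of sparse sign patterns follows \cite{AV,Dep}.

Lemma~\ref{lem:pair} may well be folklore, though we know no reference for it. It replaces \cite[Lemma 3]{Dep}, where the class with a threshold is bounded by $\VC(V-V)$, and $\VC(V-V)\lesssim\VC(V)$ is then deduced from \cite{VW}. That reference treats unions, intersections and products of classes of sets. A half-space of $\R^d\times\R^d$ is in general not a product set, so we do not see how the deduction is made. Lemma~\ref{lem:pair} makes it unnecessary.

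We do not revisit the regression and covariance results of \cite{Dep}, nor its bounds in terms of Rademacher complexity.

\section{Proofs}

\subsection{Two facts about VC-dimension}\label{sec:facts}

\begin{proof}[Proof of Lemma~\ref{lem:sauer}]
We use induction on $n$, for all $\nu$ at once. If $n=0$ or $\nu=0$, then $|\cT|\le1$ and the bound holds. Otherwise let
\[
\cT'=\{T\setminus\{n\}:T\in\cT\},\qquad
\cT''=\{T\subset[n-1]:T\in\cT\text{ and }T\cup\{n\}\in\cT\}.
\]
If $\cT'$ shatters $S$, so does $\cT$. If $\cT''$ shatters $S$, then $\cT$ shatters $S\cup\{n\}$. Hence
\[
|\cT|=|\cT'|+|\cT''|\le\big(\lambda^{-\nu}+\lambda^{-(\nu-1)}\big)(1+\lambda)^{n-1}=\lambda^{-\nu}(1+\lambda)^n.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pair}]
Suppose that the class shatters $2n$ points $x_1,y_1,\dots,x_n,y_n$. For any $J\subset[n]$, some half-space $\{\inr{\cdot,v}>r\}$ with $v\in V$ picks out exactly the $x_j$ with $j\in J$ and the $y_j$ with $j\notin J$. Then $\inr{x_j-y_j,v}$ is positive for $j\in J$ and negative for $j\notin J$. So the $n$ differences $x_j-y_j$ are distinct and shattered by the homogeneous half-spaces, and $n\le\VC(V)$. Thus no set of $2\VC(V)+2$ points is shattered.
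\end{proof}

\subsection{General methodology and proof of Theorem~\ref{theo:main}}\label{sec:method}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
Call $\cE$ the event in the statement. Extend the sample to an i.i.d.\ sequence $Z_1,\dots,Z_{2K}$, and consider the traces with at least $t$ elements:
\[
T_f=\{k\in[2K]:f(Z_k)=1\},\qquad \cT=\{T_f:f\in\cF,\ |T_f|\ge t\}.
\]
Form a set $I$ by choosing one index in each pair $\{k,K+k\}$, $k\in[K]$, with fair coins independent of each other and of the sample. We claim that
\[
(1-p)^K\,\PP(\cE)\ \le\ \PP(\exists T\in\cT:T\subset[K])\ =\ \PP(\exists T\in\cT:T\subset I)\ \le\ 2^{-t}\,\mathbb E|\cT| .
\]

For the first inequality, fix values of $Z_1,\dots,Z_K$ for which $\cE$ holds, with witness $f$. With probability at least $(1-p)^K$, this $f$ vanishes at all of $Z_{K+1},\dots,Z_{2K}$, and then $T_f\in\cT$ and $T_f\subset[K]$. Now integrate over $Z_1,\dots,Z_K$.

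The equality holds because swapping $Z_k$ and $Z_{K+k}$, for any fixed set of indices $k$, preserves the law of the sample.

For the last inequality, fix the whole sample. A set $T$ is contained in $I$ with probability $0$ if it includes one of the pairs, and with probability $2^{-|T|}$ otherwise. Sum over $T\in\cT$. This proves the claim.

A set of indices shattered by $\cT$ labels distinct points shattered by $\cF$. So Lemma~\ref{lem:sauer} with $\lambda=1/64$ gives $|\cT|\le2^{6\nu}(65/64)^{2K}$, which is the stated bound. The two special cases follow from $\frac87(\frac{65}{64})^2<1.18<2^{1/4}$ and $\frac{16}{15}(\frac{65}{64})^2<1.101<2^{1/7}$.
\end{proof}

We treat both estimators at once.

\begin{lemma}\label{lem:general}
Let $V\subset\R^d$ be a bounded set that contains a nonzero vector and satisfies $V=-V$, and let $U\subset\R^d$ contain $\mu$. Put
\[
\sigma=\sup_{v\in V}\norm{\Sigma^{1/2}v}_2,\qquad \Phi(a)=\sup_{v\in V}\ \Med_k\inr{\bar X_k-a,v}.
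\]
If $K\ge100(\VC(V)\vee|\cO|)$, then, with probability at least $1-\exp(-K/25)$, every minimizer $\hat a$ of $\Phi$ over $U$ satisfies
\[
\sup_{v\in V}\inr{\mu-\hat a,v}\le8\sigma\sqrt{K/N}.
\]
\end{lemma}

\begin{proof}
Let $r=4\sigma\sqrt{K/N}$ and $Z_k=\bar Y_k-\mu$. For $v\in V$, the variable $\inr{Z_1,v}$ is centered, with variance at most $\sigma^2/m\le r^2/8$. By Chebyshev's inequality, $\PP(\inr{Z_1,v}>r)\le1/8$. (If $r=0$, this probability is $0$.)

Let $V_0$ be a countable dense subset of $V$, and let $\cF=\{x\mapsto\mathbf 1_{\inr{x,v}>r}:v\in V_0\}$. We have $\VC(V)\ge1$, because the directions $\pm v$ shatter $\{v\}$ when $v\ne0$. Lemma~\ref{lem:pair} therefore gives $\VC(\cF)\le3\VC(V)\le0.03K$. Apply Lemma~\ref{lem:main} with $p=1/8$ and $t=0.49K$. Outside an event of probability at most
\[
2^{(0.25+0.18-0.49)K}=2^{-0.06K}\le\exp(-K/25),
\]
each $v\in V_0$ satisfies $\inr{Z_k,v}>r$ for fewer than $0.49K$ indices $k$. The same is then true of each $v\in V$, since finitely many strict inequalities survive a small change of $v$.

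The rest is deterministic. The outliers touch at most $0.01K$ blocks, so each $v\in V$ satisfies $\inr{\bar X_k-\mu,v}>r$ for fewer than $K/2$ indices $k$. Using this for $v$ and for $-v$, we get
\[
\big|\Med_k\inr{\bar X_k-a,v}-\inr{\mu-a,v}\big|\le r\qquad\text{for all }a\in\R^d,\ v\in V.
\]
Taking $a=\hat a$ and then $a=\mu$,
\[
\sup_{v\in V}\inr{\mu-\hat a,v}\le\Phi(\hat a)+r\le\Phi(\mu)+r\le2r.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
Apply Lemma~\ref{lem:general} with $U=\R^d$ and $V=\cB_0^*$, for which $\sigma\le\tnorm{\Sigma^{1/2}}$. A linear form attains its maximum over $\cB^*$ at an extreme point, so $\sup_{v\in V}\inr{x,v}=\norm x$ for every $x$.
\end{proof}

\subsection{Proofs of Corollary~\ref{cor:blocks} and Theorem~\ref{theo:sparse}}

\begin{proof}[Proof of Corollary~\ref{cor:blocks}]
Apply Lemma~\ref{lem:main} to $Z_k=(Y_i)_{i\in B_k}$, with $p=1/16$ and $t=0.24K$. Outside an event of probability at most $2^{(1/7+0.06-0.24)K}\le\exp(-K/40)$, every $f\in\cF$ equals $1$ on fewer than $0.24K$ clean blocks. The outliers change at most $0.01K$ blocks.
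\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:sparse}]
Take $U=\cU_s$ and $V=\cU_{2s}\cap\cB_2$ in Lemma~\ref{lem:general}. Then $\sigma^2\le\lambda_1(\Sigma)$, and $\sup_{v\in V}\inr{\mu-\hat\mu_K,v}=\norm{\mu-\hat\mu_K}_2$ because $\mu-\hat\mu_K\in\cU_{2s}$. It remains to check that $\VC(\cU_{2s})\le3s\log_2(4eD/s)$.

A linear subspace $L$ has $\VC(L)\le\dim L$. Indeed, given more than $\dim L$ points $x_i$, there are coefficients $c_i$, at least one of them negative, such that $\sum_ic_i\inr{x_i,v}=0$ for all $v\in L$. If some $v\in L$ had $\inr{x_i,v}\ge0$ exactly when $c_i\ge0$, this sum would be positive.

Now $\cU_{2s}=\cU_s+\cU_s$ is a union of at most $\binom Ds^2\le(eD/s)^{2s}$ subspaces of dimension at most $2s$. If its half-spaces shatter $n$ points, then Lemma~\ref{lem:sauer} with $\lambda=1/4$, applied to each subspace, gives
\[
2^n\le(eD/s)^{2s}\,4^{2s}\,(5/4)^n .
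\]
Since $\log_2(8/5)>2/3$, it follows that $n\le3s\log_2(4eD/s)$.
\end{proof}

\begin{footnotesize}
\begin{thebibliography}{99}

\bibitem{AV} M.~E. Ahsen and M.~Vidyasagar. An approach to one-bit compressed sensing based on probably approximately correct learning theory. \emph{J. Mach. Learn. Res.}, 20(11):1--23, 2019.

\bibitem{AMS} N.~Alon, Y.~Matias, and M.~Szegedy. The space complexity of approximating the frequency moments. \emph{J. Comput. System Sci.}, 58(1):137--147, 1999.

\bibitem{BEHW} A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K. Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{J. ACM}, 36(4):929--965, 1989.

\bibitem{Catoni} O.~Catoni. Challenging the empirical mean and empirical variance: a deviation study. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 48(4):1148--1185, 2012.

\bibitem{CM} M.~Csik\'os and N.~H. Mustafa. Optimal approximations made easy. arXiv:2008.08970, 2020.

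\bibitem{Dep} J.~Depersin. Robust subgaussian estimation with VC-dimension. arXiv:2004.11734, 2020.

\bibitem{DL1} J.~Depersin and G.~Lecu\'e. On the robustness to adversarial corruption and to heavy-tailed data of the Stahel--Donoho median of means. arXiv:2101.09117, 2021.

\bibitem{DL2} J.~Depersin and G.~Lecu\'e. Optimal robust mean and location estimation via convex programs with respect to any pseudo-norms. arXiv:2102.00995, 2021.

\bibitem{HW} D.~Haussler and E.~Welzl. $\varepsilon$-nets and simplex range queries. \emph{Discrete Comput. Geom.}, 2:127--151, 1987.

\bibitem{Huber} P.~J. Huber. Robust estimation of a location parameter. \emph{Ann. Math. Statist.}, 35:73--101, 1964.

\bibitem{JVV} M.~R. Jerrum, L.~G. Valiant, and V.~V. Vazirani. Random generation of combinatorial structures from a uniform distribution. \emph{Theoret. Comput. Sci.}, 43:169--188, 1986.

\bibitem{LM1} G.~Lugosi and S.~Mendelson. Sub-Gaussian estimators of the mean of a random vector. \emph{Ann. Statist.}, 47(2):783--794, 2019.

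\bibitem{LM2} G.~Lugosi and S.~Mendelson. Near-optimal mean estimators with respect to general norms. \emph{Probab. Theory Related Fields}, 175:957--973, 2019.

\bibitem{NY} A.~S. Nemirovsky and D.~B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{PBR} A.~Prasad, S.~Balakrishnan, and P.~Ravikumar. A unified approach to robust mean estimation. Preprint, 2019.

\bibitem{Sauer} N.~Sauer. On the density of families of sets. \emph{J. Combin. Theory Ser. A}, 13(1):145--147, 1972.

\bibitem{Shelah} S.~Shelah. A combinatorial problem; stability and order for models and theories in infinitary languages. \emph{Pacific J. Math.}, 41:247--261, 1972.

\bibitem{VW} A.~van der Vaart and J.~A. Wellner. A note on bounds for VC dimensions. \emph{IMS Collections}, 5:103--107, 2009.

\bibitem{VC} V.~N. Vapnik and A.~Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. \emph{Theory Probab. Appl.}, 16(2):264--280, 1971.

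\bibitem{Ver} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem{WCWZ} Y.~Wang, Y.~Chen, H.~Wang, and L.~Zhang. Error bounds of median-of-means estimators with VC-dimension. arXiv:2409.03410, 2024.

\end{thebibliography}
\end{footnotesize}

\end{document}
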